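# On the Horizon Dependence of Optimal Feedback Flow Control in Traffic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence of optimal feedback control on the horizon $N$ is studied for traffic networks under the cell transmission model. If a network has no merge junction and its cost weights do not increase downstream, opening every valve is known to be optimal for every $N$. We examine what can happen when either hypothesis is dropped. For every continuous piecewise-affine map $\Phi$ of the unit cube into itself, we construct a time-invariant acyclic network with merges and an affine family of initial states $x(\theta)$. For every $N\ge4$, every control that minimizes total travel time from $x(\theta)$ passes exactly $24+(\Phi^{N-3}(\theta))_1$ vehicles through one fixed valve in the first step. Consequently, on one network of fewer than 100 cells, approximating this action with error below $1/2$ takes more than $2^{N-4}$ polyhedral regions. On another fixed network, it is undecidable whether the action converges as $N\to\infty$, and whether one-hop control is lossless on a given segment of initial states for all $N\ge4$. Without merges, we exhibit a six-cell road on which an arbitrarily small increase of one weight forces exponentially many regions, for all horizons outside an explicit exceptional set. The networks are specially tuned, and the results concern optimal actions, not approximately optimal costs.

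## I. Introduction

Feedback control of a highway network must be computed quickly and, preferably, from local measurements. A common design model is the *Cell Transmission Model* (CTM) [2], which divides roads into cells and limits the flow between cells by demand and supply functions. When all flows can be regulated and the cost is linear, the optimal control over $N$ steps solves a linear program [3]. Multi-parametric programming then expresses the optimal action as a piecewise-affine function of the state, which can be stored in advance [4].

Jafari and Savla [1] followed this approach and identified a case in which the law is very simple. If the network has no merge junction and the cost weights do not increase downstream, it is optimal to open every valve fully. This law needs only one-hop information and does not involve $N$. They observe that in general the law depends on the horizon and may have a very large number of regions. Their examples are evaluated by simulation.

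This paper asks the following question: *with the network held fixed, in what ways can the optimal action depend on the horizon?* The problem is convex, vehicles are conserved, and routes are prescribed. One might therefore expect the first action to settle as the horizon grows, or at least to have a description of moderate size. The question matters for *Model Predictive Control* (MPC), which applies only the first action, and for methods that fit a simpler function to that action [5].

Negative results are known for more flexible models. Parametric linear programs can have exponentially many pieces [6], and any continuous piecewise-affine function is a linear image of the solution of one [7]. Optimal paths of discounted growth models can be chaotic in time [8], [9]. Global asymptotic stability of linear MPC is undecidable already for horizon one [10]. The closest work is by Balaji et al. [11]. They make the first optimal action of a Markov decision process compare two coordinates of an iterate of a piecewise-affine map, with the horizon setting the number of iterations, and they deduce EXPTIME-completeness. These constructions choose the dynamics or the objective freely, and they do not apply directly to the CTM.

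We show that the CTM with the total travel time as its cost is just as unruly. On suitably built networks with merges, the first action, viewed as a sequence in $N$, reproduces a coordinate of the orbit of any continuous piecewise-affine map of a cube. The coordinate itself appears, at a scale that does not shrink with $N$. We also show that exponential complexity needs no merge and occurs on a single road of six cells. To our knowledge, neither statement has appeared for optimal traffic control.

Section II collects notation and two known tools, and Section III states the control problem. Networks with merges are treated in Section IV and the six-cell road in Section V. Section VI gives numerical examples, and Section VII concludes. The main proofs are in the Appendix.

## II. Preliminaries and Notations

The all-ones vector is $\mathbf 1$. Row $l$ of a nonnegative matrix $P$ is $P_l$, and $|P_l|$ is its sum. A map is *piecewise affine* if its domain is covered by finitely many convex polyhedral *regions* on each of which it is affine. The $T$-th iterate of $\Phi$ is $\Phi^T$. The Fibonacci numbers are $F_1=F_2=1$ and $F_{k+2}=F_{k+1}+F_k$.

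**Lemma 1** [12]. *A continuous piecewise-affine function $\phi$ on $[0,1]^d$ equals $G-H$, where $G$ and $H$ are maxima of finitely many affine functions. Rational data for $\phi$ give rational data for $G$ and $H$.*

*Proof:* Take nonconstant affine functions $a_j$ whose zero sets contain all facets of the regions, and put $H=c\sum_j|a_j|$. For a large integer $c$, the function $G=\phi+H$ is convex across every facet of the resulting arrangement, and hence convex. A convex piecewise-affine function is the maximum of its pieces. ∎

**Theorem 1** [13]. *Let $\mathrm{sat}$ clip each coordinate to $[0,1]$. For every Turing machine there are a map $\Psi(s)=\mathrm{sat}(As+b)$ of a unit cube with rational $A,b$, a computable encoding of inputs as rational initial points, and a coordinate $s_{\rm halt}$, with the following property. Along the orbit of an encoded input, $s_{\rm halt}$ is always $0$ if the machine does not halt. Otherwise it is $0$ until some step at which it equals $1$.*

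## III. Feedback Control Problem

We use the model of [1], with flows measured in vehicles per step. Cell $i$ has mass $x_i^k\in[0,B_i]$, inflow $y_i^k$ and controlled outflow $u_i^k$, subject to

$$
\begin{aligned}
&x_i^{k+1}=x_i^k+y_i^k-u_i^k,\qquad y_i^k=\lambda_i+\textstyle\sum_jR_{ji}u_j^k,\\
&0\le u_i^k\le\min\{\sigma_ix_i^k,\;C_i\},\qquad y_i^k\le\min\{\kappa_i(B_i-x_i^k),\;C_i\}.
\end{aligned}\tag{1}
$$

Here $B_i$ is the storage, $C_i$ is the capacity, and $R_{ji}$ are the split ratios. The free-flow and wave speeds $\sigma_i,\kappa_i\in(0,1]$ are in cells per step. The terms $\sigma_ix_i^k$ and $\kappa_i(B_i-x_i^k)$ are the *demand* and the *supply*. Only on-ramps have an external inflow $\lambda_i\le C_i$, and their storage is infinite. Flow out of an off-ramp leaves the network. Every junction is ordinary, a merge, or a diverge. All parameters are constant in time.

The objective is to minimize

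$$
J=\sum_{k=0}^N\sum_i\alpha_ix_i^k,\qquad\alpha_i\ge0.\tag{2}
$$

The case $\alpha_i\equiv1$ is the *total travel time*.

**Definition 1** [1]. A law is *one-hop* if $u_i^k$ depends on the state only through the current masses of the cells that enter or leave the downstream junction of cell $i$. It may depend on $k$ and $N$.

**Theorem 2** [1, Theorem 3]. *Suppose there is no merge junction, and $\alpha_i\ge\alpha_j$ whenever $j$ is immediately downstream of $i$. Then setting every outflow to its largest feasible value is optimal for every $N$.*

We write $z_i^k=\sum_{j<k}u_i^j$ for the cumulative outflow. When $\kappa_i=1$, the supply constraint of cell $i$ is equivalent to

$$
\textstyle\sum_{j\le k}y_i^j\le(B_i-x_i^0)+z_i^k.\tag{3}
$$

We call $B_i-x_i^0$ the *initial free space*.

## IV. Network with Merge Junctions

Throughout this section the cost is the total travel time. The weight condition of Theorem 2 therefore holds, and only the topological condition is dropped.

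### A. Centralized Feedback Control

The first step is to realize a class of linear programs as traffic networks. Let $P,Q$ be nonnegative $r\times m$ matrices, let $h\in[-2,2]^r$, and let $T\ge1$. Consider the following program in $w=(w^0,\dots,w^T)$, with $w^t\in\mathbb R^m$:

$$
\max\;V(w)=\sum_{t=0}^T\mathbf 1^\top w^t\qquad\text{s.t.}\quad P_lw^t+Q_lw^{t+1}\le h_l.\tag{4}
$$

Row $l$ is imposed for $0\le t<T$, and also for $t=T$ if $Q_l=0$.

**Assumption 1.** The matrix $P+Q$ has no zero column. Every row satisfies $1\le|P_l|+|Q_l|\le2$, and either $Q_l=0$ or $|Q_l|\ge1/4$.

**Lemma 2.** *Under Assumption 1, there are an acyclic network and an affine map $h\mapsto x[h]$ into its states, both depending only on $P,Q$, and rational if $P,Q$ are. The entry $h_l$ affects only one cell, called the buffer of row $l$. For each $h$ and $N=T+3$ there is a constant $J_0$ such that:*

*(a) Every feasible control from $x[h]$ determines a feasible point $w$ of (4), and $J\ge J_0-V(w)$.*

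*(b) For every feasible $w$ with $\|w\|_\infty\le2$, some feasible control determines $w$ and has $J=J_0-V(w)$. This control sequence depends on $w$ but not on $h$.*

*(c) If a row reads $w_i^t+w_j^t\le0$ with $i\ne j$, its buffer is fed by a merge of two cells. Under every feasible control, their first outflows $u,u'$ satisfy*

$$u\ge24+w_i^0,\qquad u'\ge24+w_j^0,\qquad u+u'\le48.$$

*Proof:* See the Appendix.

In this network each variable is an on-ramp, and each row is a congested merge whose free space the on-ramps must share. The main result follows from a suitable choice of rows.

**Theorem 3.** *Let $\Phi:[0,1]^d\to[0,1]^d$ be continuous and piecewise affine. There are an acyclic network, a cell $*$, and an affine map $\theta\mapsto x(\theta)$, all independent of $N$, with the following property. For every $\theta\in[0,1]^d$ and $N\ge4$, every control that minimizes total travel time from $x(\theta)$ satisfies*

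$$
u_*^0=24+\big(\Phi^{N-3}(\theta)\big)_1.\tag{5}
$$

*If $\Phi$ has rational data, so do the network and the map $x(\cdot)$.*

*Proof:* See the Appendix.

The construction has three parts. One group of on-ramps carries the iterates of $\Phi$, scaled down by a factor $\varepsilon$ per step. A symmetric pair of on-ramps remembers how one merge divided its flow in the first step, and this memory fades at the same rate. A last on-ramp penalizes any mismatch between the two signals, but only at the end of the horizon. The two scale factors cancel, which gives (5).

Writing a signal as a difference of two convex parts is the device used in [7]. Adding a common offset to remove negative coefficients is adapted from [11].

**Corollary 1.** *There is a network with fewer than 100 cells, and a segment of states $x(\theta)$, $0\le\theta\le1$, such that:*

*(i) For $N\ge4$, any piecewise-affine function that approximates the optimal $u_*^0$ on the segment with error below $1/2$ has more than $2^{N-4}$ regions.*

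*(ii) For almost every $\theta$, the optimal values of $u_*^0$ for $N=4,5,\dots$ are dense in $[24,25]$.*

**Corollary 2.** *There is a fixed network with rational data for which it is undecidable, given a rational $\theta$, whether the optimal $u_*^0$ at $x(\theta)$ converges as $N\to\infty$.*

*Proofs:* See the Appendix.

**Remark 1.** The constant inflows are not essential. The proofs also apply with zero inflow, which is the design assumption in [1], if $N\lambda_i$ is added to the initial mass of each on-ramp. The same holds for Theorem 5 below.

**Remark 2.** The action in (5) varies by a full unit, but its effect on the cost is small. The proof gives a control with $u_*^0=24$ whose excess cost is at most $4^{1-N}$. Thus Corollary 1 is an obstacle to storing or imitating the optimal action. It does not exclude simple laws with nearly optimal cost.

### B. Decentralized Feedback Control

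Theorem 2 is a sufficient condition for decentralization to cost nothing. One may hope for an exact test, at least when the initial state is confined to a simple set.

**Definition 2.** One-hop control is *lossless* on a set $X$ of states if, for every $N\ge4$, some one-hop law is optimal from every initial state in $X$.

**Theorem 4.** *On the network of Corollary 2, it is undecidable whether one-hop control is lossless on a given segment $X$ with rational endpoints. This holds even when the endpoints differ in only one cell.*

*Proof:* See the Appendix.

The theorem concerns a prescribed segment. It makes no claim about deciding losslessness on the whole state space.

## V. Network with a Line Structure

We now keep the topological condition of Theorem 2 and violate the weight condition at one pair of cells. Consider six cells in series. Cell 1 is an on-ramp with $\lambda_1=3$, and cell 6 is an off-ramp. The parameters and a family of initial states are listed below, where $\tau=2^{-9}$ and $\theta\in[-3,9]$.

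| Cell | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\sigma_i$ | 1 | 1 | 3/4 | 1/2 | 1 | 1 |
| $\kappa_i$ | 1 | 3/4 | 1/8 | 1 | 1 | 1 |
| $B_i$ | $\infty$ | 7 | 28 | 30 | 30 | 30 |
| $C_i$ | 10 | 10 | 10 | 10 | 10 | 3 |
| $x_i^0$ | 10 | $3+8\tau\theta$ | $4-8\tau(7+\theta)$ | 7 | 26 | 10 |

**Theorem 5.** *Suppose that*

$$
\alpha_1\ge\alpha_2\ge\alpha_3\ge\alpha_4>\alpha_6>\alpha_5\ge0,\qquad\rho:=\frac{\alpha_6-\alpha_5}{\alpha_4-\alpha_5}<\frac12.
$$

*Let $N\ge4$ be such that $\rho N$ is not an integer, and put $K=N-\lfloor\rho N\rfloor$. For each $\theta$, all optimal controls have the same $u_5^0$. This value is a concave piecewise-affine function of $\theta$ with at least $F_K$ pieces. Hence every optimal piecewise-affine law uses at least $F_K$ distinct affine maps in its first step.*

*Proof:* See the Appendix.

At $\alpha_6=\alpha_5$, Theorem 2 applies and the optimal law does not depend on $N$. An arbitrarily small increase of $\alpha_6$ forces on the order of $((1+\sqrt5)/2)^{(1-\rho)N}$ regions or more. Because their affine maps are distinct, merging regions cannot help. If $\rho$ is irrational, no horizon $N\ge4$ is excluded.

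**Remark 3.** For a fixed network the linear program has $O(N)$ constraints, and so $2^{O(N)}$ bases. Exponential growth in $N$ is therefore the worst possible order for the number of affine maps. The example uses $\sigma_2+\kappa_2>1$, which the model permits, and an exact match of the critical flows of cells 2 and 3 with $C_6$.

## VI. Numerical Examples

The following values come from the theorems, not from simulation.

*Example 1:* Take $\Phi(\theta)=|2\theta-1|$ in Theorem 3. From $x(1/5)$, the optimal $u_*^0$ is $24.6$ for every even $N\ge4$ and $24.2$ for every odd $N\ge5$. From $x(1/7)$, it cycles through $24+\frac57$, $24+\frac37$ and $24+\frac17$.

*Example 2:* Take the road of Section V with $N=60$, which is ten minutes at a ten-second sampling period. For $\alpha=(2,2,2,2,1,1)$, opening every valve is optimal. For $\alpha=(2,2,2,2,1,1.01)$, we have $\rho=0.01$ and $K=60$. An exact explicit law then needs at least $F_{60}>1.5\times10^{12}$ regions.

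## VII. Conclusion

Each hypothesis of Theorem 2 is needed to keep the optimal law simple in the worst case. With merges, the first action that minimizes total travel time can follow the orbit of any continuous piecewise-affine map of a cube as the horizon grows. Without merges, one reversed pair of weights can make the law exponentially large on six cells.

Both constructions rely on exact equalities between parameters. It remains open whether the number of regions grows polynomially for generic parameters, and whether Theorem 3 has a counterpart on merge-free networks with general weights.

## Appendix

### Proof of Lemma 2

*The network.* Put

$$f=24,\qquad S_j=1+\textstyle\sum_l(P_{lj}+Q_{lj}),\qquad\Gamma_l=f(|P_l|+|Q_l|).$$

All cells have $\sigma=\kappa=1$. Unless stated otherwise, storages and capacities equal a large integer $M$ chosen below.

For each column $j$ there is an on-ramp with infinite storage, inflow $fS_j$ and initial mass $M$. It ends in a diverge that sends:

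- the fraction $1/S_j$ to an initially empty off-ramp, called *exit* $j$;
- the fraction $P_{lj}/S_j$, if positive, to a *short link*, which is one initially full cell;
- the fraction $Q_{lj}/S_j$, if positive, to a *long link* of two cells, the first initially full and the second with initial free space $\frac32fQ_{lj}$.

The links of row $l$ all enter the buffer of that row, whose initial free space is

$$\eta_l=h_l+f|P_l|+\tfrac12f|Q_l|>0.$$

The buffer feeds an off-ramp, called *drain* $l$, whose capacity and initial mass both equal $\Gamma_l$. This defines the network and $x[h]$.

*Part (a).* Let $W_j^k$ be the cumulative outflow of on-ramp $j$ divided by $S_j$. Every on-ramp feeds a full cell, so $W^0=W^1=0$. Define

$$w^t=W^{t+2}-(t+1)f\mathbf 1.$$

Let $z^k$ be the cumulative flow from a link into its buffer. Applying (3) once to a short link, and twice to a long link, gives respectively

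$$
P_{lj}W_j^{k+1}\le z^k,\qquad Q_{lj}W_j^{k+2}\le\tfrac32fQ_{lj}+z^k.\tag{6}
$$

The buffer releases at most $\Gamma_l$ per step. By (3), the sum of $z^{t+1}$ over the links of row $l$ is therefore at most $\eta_l+t\Gamma_l$. Summing (6) at $k=t+1$ gives

$$
P_lW^{t+2}+Q_lW^{t+3}\le\eta_l+t\Gamma_l+\tfrac32f|Q_l|,\qquad0\le t\le T.\tag{7}
$$

After substitution, (7) is exactly $P_lw^t+Q_lw^{t+1}\le h_l$. Hence $(w^0,\dots,w^T)$ is feasible for (4).

By time $k\ge1$, at most $W_j^{k-1}$ vehicles have left through exit $j$, and at most $k\Gamma_l$ through drain $l$. Therefore

$$
J\ge\text{const}-\sum_{k=2}^{N-1}\mathbf 1^\top W^k=J_0-V(w),\tag{8}
$$

with equality when all these exit and drain bounds are attained.

*Part (b).* Extend $w$ by $w^t=w^T-(t-T)f\mathbf 1$ for $t>T$. Put $W^k=0$ for $k\le1$, and $W^{t+2}=w^t+(t+1)f\mathbf 1$ for $t\ge0$. Since $\|w\|_\infty\le2$ on $0\le t\le T$, each $W_j^k$ is nondecreasing in $k$, and $W_j^2\le\frac32f\le W_j^3$. Prescribe the following cumulative outflows at time $k$.

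| Cell | Cumulative outflow |
|---|---|
| on-ramp $j$ | $S_jW_j^k$ |
| exit $j$ | $W_j^{k-1}$ |
| short link | $P_{lj}W_j^{k+1}$ |
| first cell of a long link | $Q_{lj}W_j^{k+1}$ |
| second cell of a long link | $Q_{lj}\max\{0,W_j^{k+2}-\frac32f\}$ |
| buffer $l$ and drain $l$ | $k\Gamma_l$ |

All these sequences start at zero, are nondecreasing, and do not involve $h$. The link cells satisfy (3) by inspection.

For a buffer, (3) at step $t$ is inequality (7). This holds for $t<T$ because $w$ is feasible. If $Q_l=0$, it holds for $t\ge T$ because then $w^t\le w^T$. If $Q_l\ne0$ and $t\ge T$, then

$$P_lw^t+Q_lw^{t+1}\le2(|P_l|+|Q_l|)-f|Q_l|\le4-6\le h_l.$$

Exits and drains meet their demand constraints with equality, and drains run exactly at capacity.

For the remaining constraints, note that $|W_j^k-kf|\le98$ for $0\le k\le N+2$. Hence every flow, and every deviation of a mass from its initial value, is bounded by a constant independent of $M$, $N$, $h$ and $w$. On-ramps, links and buffers start within a constant of $M$. Exits and drains start within a constant of zero. A single large $M$ therefore satisfies all remaining demand, supply and capacity constraints. This control gives equality in (8).

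*Part (c).* Such a row has two short links and $\eta_l=2f$. Apply (6) at $k=1$, and (3) to the buffer at $k=0$. ∎

### Proof of Theorem 3

*The rows.* Put $T=N-3$. By Lemma 1, write $\Phi_i=G_i-H_i$. Replace each affine function $c_0+\sum_ic_i\theta_i$ in these maxima by the linear form $\sum_{i=0}^dc_is_i$. Also set $G_0(s)=s_0$ and $H_0(s)=0$. The resulting maps $G,H$ on $\mathbb R^{d+1}$ satisfy

$$
(G-H)\big(\gamma\,(1,\theta)\big)=\gamma\,(1,\Phi(\theta)),\qquad\gamma>0.\tag{9}
$$

The variables of (4) are three scalars $a,b,g$ and a vector $\mathbf v=(v_0,\dots,v_d,\bar v_0,\dots,\bar v_d)$ of length $n=2d+2$. Let $D\mathbf v=(\bar v_i-v_i)_{i=0}^d$.

Attach the linear forms of $G_i$ to the entry $v_i$, and those of $H_i$ to the entry $\bar v_i$. For each form $\ell$ attached to entry $j$, define a vector $c$ by

$$c^\top\mathbf v=\frac{\mathbf 1^\top\mathbf v}{4n}+\varepsilon\,\ell(D\mathbf v),$$

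and let $\mathcal C_j$ be the set of these vectors. Since $D\mathbf 1=0$, the entries of each $c$ sum to $1/4$. Fix a rational $\varepsilon\in(0,1/4]$ so small that all these entries lie in $[0,1/(2n)]$.

With $\theta_0=1$ and a parameter $\xi\in[0,1]$, impose

$$
\begin{aligned}
&\text{(R1)}&&v_i^t\le2-\theta_i,\qquad\bar v_i^t\le2\qquad(0\le i\le d),\\
&\text{(R2)}&&\mathbf v_j^{t+1}+c^\top\mathbf v^t\le0\qquad(c\in\mathcal C_j),\\
&\text{(R3)}&&a^t+b^t\le0,\\
&\text{(R4)}&&a^{t+1}+\varepsilon b^t\le0,\qquad b^{t+1}+\varepsilon a^t\le0,\\
&\text{(R5)}&&g^t+\tfrac14g^{t+1}\le-1,\\
&\text{(R6)}&&g^t+\tfrac1{16}(a^t+2v_1^t)\le0,\qquad g^t+\tfrac1{16}(b^t+2\bar v_1^t)\le0,\\
&\text{(R7)}&&a^t\le\xi.
\end{aligned}
$$

Assumption 1 holds, and $\theta,\xi$ enter only through $h$. Let $x(\theta,\xi)$ be the state given by Lemma 2, and put $x(\theta)=x(\theta,1)$. Let $*$ be the short link of $a$ in row (R3). Row (R7) is needed only for Theorem 4.

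*A feasible point.* Let $\varphi=(\Phi^T(\theta))_1$, and define $\hat w$ as follows. The vector $\mathbf v^0$ attains the bounds (R1), and

$$\mathbf v_j^{t+1}=-\max_{c\in\mathcal C_j}c^\top\mathbf v^t.$$

Then $D\mathbf v^0=(1,\theta)$ and $D\mathbf v^{t+1}=\varepsilon(G-H)(D\mathbf v^t)$. By (9), and because each $c$ is nonnegative with sum $1/4$,

$$
D\mathbf v^t=\varepsilon^t(1,\Phi^t(\theta)),\qquad\|\mathbf v^t\|_\infty\le2\cdot4^{-t}.\tag{10}
$$

In particular, (R1) holds at all times.

Set $a^t=-b^t=\varepsilon^t\varphi$. By (10), $a^T+2v_1^T=b^T+2\bar v_1^T$. We can therefore choose $g^T$ to make both rows (R6) tight at $T$, and then $|g^T|\le1$.

For $t<T$, set $g^t=-1-g^{t+1}/4$, which lies in $[-\frac32,-\frac12]$. Rows (R6) hold at these times because their other terms total at most $5/16$. Thus $\hat w$ is feasible whenever $\xi\ge\varphi$, and $\|\hat w\|_\infty\le2$.

*Multipliers.* We assign positive multipliers to certain rows that are tight at $\hat w$.

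1. Let $\mu_0=1$ and $\mu_{t+1}=1-\mu_t/4$, so that $\mu_t\in[\frac34,1]$. Row (R5) at time $t<T$ gets $\mu_t$. Each row (R6) at time $T$ gets $\mu_T/2$.

2. Let $\pi_T=1-\mu_T/32$ and $\pi_t=1-\varepsilon\pi_{t+1}$, so that $\pi_t\in[\frac34,1]$. Both rows (R4) at time $t<T$ get $\pi_{t+1}$. Row (R3) at time $0$ gets $\pi_0$.

3. For each $j$ and $1\le t\le T$, choose $c_j^t\in\mathcal C_j$ attaining the maximum that defines $\mathbf v_j^t$. Let $\nu_j^T=1-\mu_T/16$ for the entries $v_1,\bar v_1$, and $\nu_j^T=1$ for the others. Put
$$\nu^t=\mathbf 1-\textstyle\sum_j\nu_j^{t+1}c_j^{t+1}.$$
The bound $1/(2n)$ gives $\nu_j^t\in[\frac12,1]$ by backward induction. The chosen row (R2) for $\mathbf v_j^t$ gets $\nu_j^t$. The row (R1) for $\mathbf v_j^0$ gets $\nu_j^0$.

In the weighted sum of these rows, every variable has coefficient $1$. Hence, for every $w$,

$$
V(w)=V(\hat w)-\sum_{\text{selected rows}}(\text{multiplier})\times(\text{slack at }w).\tag{11}
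$$

So $\hat w$ is optimal when $\xi\ge\varphi$, and every optimal $w$ then makes all selected rows tight.

*The first action.* Let $w$ be optimal for $\xi=1$. The selected rows (R1) and (R2) determine $\mathbf v$ forward in time, so (10) holds. Rows (R4) give $a^T-b^T=\varepsilon^T(a^0-b^0)$. Rows (R6) give

$$a^T-b^T=2(\bar v_1^T-v_1^T)=2\varepsilon^T\varphi.$$

Together with $a^0+b^0=0$, these yield $a^0=\varphi$ and $b^0=-\varphi$.

By Lemma 2(a) and (b), every optimal control determines an optimal $w$. Lemma 2(c) then forces $u_*^0=24+\varphi$.

*A nearly optimal point.* For later use, define $w'$ with the same $\mathbf v$, with $a=b=0$ and $g^T=-\bar v_1^T/8$, and with $g^t=-1-g^{t+1}/4$ for $t<T$. The checks above show that $w'$ is feasible for every $\xi\in[0,1]$ and that $\|w'\|_\infty\le2$. The only selected row that can be slack is the first row (R6) at $T$, with slack $\varepsilon^T\varphi/8$. Hence

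$$
V(w')\ge V(\hat w)-\varepsilon^T/16.\tag{12}
$$

The control built from $w'$ in Lemma 2(b) has $u_*^0=24$, which proves Remark 2. ∎

### Proof of Corollary 1

Take $\Phi(\theta)=\max\{2\theta-1,1-2\theta\}$ and $H_1=0$. The program has 7 columns and 16 rows. The network has at most 36 short links and 8 long links, so it has at most $14+32+36+16=98$ cells.

For (i), we use the sawtooth argument familiar from [14]. At the points $j2^{-T}$, $0\le j\le2^T$, the function $\Phi^T$ alternates between $1$ and $0$. An approximation with error below $1/2$ therefore alternates above and below $24.5$ at the corresponding states. A convex region containing three of these states contains three consecutive ones, which is impossible for an affine function. At least $(2^T+1)/2>2^{N-4}$ regions are needed.

For (ii), the substitution $\theta\mapsto1-\theta$ conjugates $\Phi$ to the tent map. That map is ergodic for Lebesgue measure, so almost every orbit is dense. ∎

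### Proof of Corollary 2

Apply Theorem 1 to a universal machine, and define

$$\Phi(\theta_1,\theta_2,s)=\big(\max\{0,\theta_2-\theta_1\},\;\min\{1,\theta_2+s_{\rm halt}\},\;\Psi(s)\big).$$

Start from $\theta=(0,0,s)$, where $s$ encodes an input. If the machine does not halt, the first coordinate remains $0$. If it halts, the second coordinate jumps from $0$ to $1$ and stays there, after which the first alternates between $1$ and $0$. By (5), the optimal action converges exactly when the machine does not halt. ∎

### Proof of Theorem 4

With $\Phi$ and $\theta$ as in the previous proof, let $X=\{x(\theta,\xi):0\le\xi\le1\}$. These states differ only in the buffer of (R7).

Suppose the machine does not halt. Then $\varphi=0$ for every $N$, so the same $\hat w$ is optimal for all $\xi$. By Lemma 2, one control sequence is optimal on all of $X$. At each junction, scale its prescribed outflows by the largest feasible factor in $[0,1]$. This defines a one-hop law on all states, and the law reproduces the sequence from every state in $X$. Hence one-hop control is lossless.

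Suppose the machine halts, and choose $N$ with $\varphi=1$. From $x(\theta,1)$, optimality requires $u_*^0=25$. The buffer of (R7) does not meet the downstream junction of $*$. A one-hop law that is optimal from $x(\theta,1)$ therefore also applies $u_*^0=25$ from $x(\theta,0)$.

From that state, Lemma 2(c) gives $b^0\le-1$, and (R7) gives $a^0\le0$. Row (R3) thus has slack at least $1$ at time $0$, and (11) gives $V(w)\le V(\hat w)-3/4$. By (12), $V(w')\ge V(\hat w)-1/64$. Lemma 2 now shows that the law is not optimal from $x(\theta,0)$.

So one-hop control is lossless on $X$ exactly when the machine does not halt. ∎

### Proof of Theorem 5

*A reference trajectory.* As in [1] and [15], we use monotonicity of cumulative flows. Every feasible control satisfies

$$
\begin{aligned}
z_1^{k+1}&\le\tfrac14z_1^k+\tfrac34(7-x_2^0+z_2^k),\\
z_2^{k+1}&\le\min\{x_2^0+z_1^k,\;\tfrac78z_2^k+\tfrac18(28-x_3^0+z_3^k)\},\\
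z_3^{k+1}&\le\tfrac14z_3^k+\tfrac34(x_3^0+z_2^k),\\
z_4^{k+1}&\le\tfrac12z_4^k+\tfrac12(x_4^0+z_3^k).
\end{aligned}\tag{13}
$$

Let $\bar z$ solve (13) with equality from $\bar z^0=0$, and let $\bar u,\bar x$ be its flows and masses. The right sides are nondecreasing in $z^k$, so $z_i^k\le\bar z_i^k$ for $i\le4$.

Define

$$\Lambda(\theta)=\max\{-3\theta,\;(\theta-7)/2\}.$$

This map sends $[-3,1]$ affinely onto $[-3,9]$, and $[1,9]$ affinely onto $[-3,1]$. Put $\theta_k=\Lambda^k(\theta)$ and $\tau_k=4^{-k}\tau$. We claim that

$$\bar x_2^k=3+8\tau_k\theta_k,\qquad\bar x_3^k=4-8\tau_k(7+\theta_k).$$

This holds at $k=0$. If it holds at $k$, then

$$
\bar u_1^k=3-6\tau_k\theta_k,\qquad
\bar u_2^k=3+\tau_k\min\{8\theta_k,7+\theta_k\},\qquad
\bar u_3^k=3-6\tau_k(7+\theta_k).\tag{14}
$$

Since $\Lambda(\theta)=\theta-\frac12\min\{8\theta,7+\theta\}$, conservation of mass gives the claim at $k+1$.

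The excess $e_k=\bar x_4^k-6$ satisfies $e_0=1$ and $e_{k+1}=e_k/2-6\tau_k(7+\theta_k)$. As $4\le7+\theta_k\le16$,

$$1\ge2^ke_k\ge1-384\tau=\tfrac14.$$

Hence $\zeta_k:=\bar z_4^k-3k=\frac12\sum_{j<k}e_j$ is strictly increasing in $k$ and lies in $[0,1)$.

*A bound on the cost.* With $\alpha_7=0$,

$$J=\text{const}-\sum_{k=1}^N\sum_{i=1}^6(\alpha_i-\alpha_{i+1})z_i^k.$$

The terms $i=1,2,3,6$ have nonnegative coefficients, and are bounded using $z_i^k\le\bar z_i^k$ and $z_6^k\le3k$. The other two terms form a positive multiple of

$$I=\sum_{k=1}^N(z_4^k-\rho z_5^k).$$

Put $m_k=z_5^k-3k+1$. This sequence is nonincreasing because $u_5^k\le C_6=3$. Applying (3) to cell 5 gives

$$
z_4^{k+1}\le3(k+1)+m_k.\tag{15}
$$

Using also $z_4^k\le\bar z_4^k$ and $z_5^N\ge z_5^{N-1}$, we obtain

$$
I\le\text{const}+\sum_{k=1}^{N-1}\big(\min\{\zeta_{k+1},m_k\}-\rho_km_k\big),\tag{16}
$$

where $\rho_k=\rho$ for $k<N-1$ and $\rho_{N-1}=2\rho$.

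Define $\omega_k=0$ for $k<K-1$, $\omega_{K-1}=\rho N-\lfloor\rho N\rfloor\in(0,1)$, and $\omega_k=1$ for $K\le k\le N-1$. Then $\sum_k\omega_k=\sum_k\rho_k=\rho N$.

The partial sums $\Delta_j=\sum_{k=1}^j(\omega_k-\rho_k)$ are negative for $1\le j\le N-2$. Indeed, $\Delta_j=-j\rho$ if $j<K-1$. Otherwise $\Delta_j=-\sum_{k>j}(1-\rho_k)$, and each $\rho_k<1$.

Bound each minimum in (16) by $(1-\omega_k)\zeta_{k+1}+\omega_km_k$, and sum by parts. The sum in (16) is then at most

$$
\sum_{k=1}^{N-1}(1-\omega_k)\zeta_{k+1}+\sum_{j=1}^{N-2}\Delta_j(m_j-m_{j+1})\;\le\;\sum_{k=1}^{N-1}(1-\omega_k)\zeta_{k+1}.
$$

Equality throughout requires $m_1=\dots=m_{N-1}$. Since $0<\omega_{K-1}<1$, it also requires $m_{K-1}=\zeta_K$.

*Attaining the bound.* Use the flows $\bar u_1,\bar u_2,\bar u_3$, and set

$$z_4^k=3k+\min\{\zeta_k,\zeta_K\},\qquad u_6^k=3.$$

For cell 5, take $u_5^0=2+\zeta_K$, then $u_5^k=3$ for $1\le k\le N-2$, and $u_5^{N-1}=0$.

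All flows lie in $[0,4]$, and $u_5^k\le3$. The first three inequalities of (13) hold with equality. By (14), $x_1^k\in[9,11]$. Cell 4 releases no more per step than in the reference trajectory, and $\bar x_4^k\le x_4^k\le8$, so its demand and supply constraints hold. Inequality (15) holds for $0\le k\le N-1$. Finally, $x_5^k\ge26$ and $x_6^k\in[9,10]$ for $k<N$.

This control is therefore feasible, and it attains every bound used above. It follows that every optimal control has $m_1=\zeta_K$, that is,

$$u_5^0=2+\zeta_K(\theta).$$

*Counting the pieces.* By induction in (13), each $\bar z_i^k$ is concave and piecewise affine in $\theta$.

Call $\theta^*\in(-3,9)$ *critical* if $\Lambda^j(\theta^*)=1$ for some $0\le j\le K-3$, and take the least such $j$. Near $\theta^*$, the iterates $\theta_0,\dots,\theta_j$ are affine with nonzero slopes. By (14), $\bar z_2^{j+1}$ has a kink at $\theta^*$.

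Unrolling the last two lines of (13) writes $\bar z_4^K$ as a sum of concave functions. Because $K\ge j+3$, one of them is a positive multiple of $\bar z_2^{j+1}$. Kinks of concave functions cannot cancel, so $\zeta_K$ has a kink at every critical point.

Let $L=(-3,1)$ and $R=(1,9)$. Then $\Lambda(L)\supset L\cup R$ and $\Lambda(R)=L$. By choosing preimages, every word of length $K-2$ in $L,R$ without two consecutive $R$'s is realized by $(\theta_0,\dots,\theta_{K-3})$ for some $\theta$. There are $F_K$ such words, and the word can change only at a critical point. So there are at least $F_K-1$ critical points.

Thus $\zeta_K$ has at least $F_K$ pieces. By concavity their slopes are distinct, so each piece requires a different affine map. ∎

## References

[1] S. Jafari and K. Savla, "A decentralized optimal feedback flow control approach for transport networks," arXiv:1805.11271, 2018.

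[2] C. F. Daganzo, "The cell transmission model: A dynamic representation of highway traffic consistent with the hydrodynamic theory," *Transportation Research Part B*, vol. 28, pp. 269–287, 1994.

[3] G. Como, E. Lovisari, and K. Savla, "Convexity and robustness of dynamic traffic assignment and freeway network control," *Transportation Research Part B*, vol. 91, pp. 446–465, 2016.

[4] A. Bemporad, F. Borrelli, and M. Morari, "Model predictive control based on linear programming: The explicit solution," *IEEE Transactions on Automatic Control*, vol. 47, pp. 1974–1985, 2002.

[5] B. Karg and S. Lucia, "Efficient representation and approximation of model predictive control laws via deep learning," arXiv:1806.10644, 2018.

[6] K. G. Murty, "Computational complexity of parametric linear programming," *Mathematical Programming*, vol. 19, pp. 213–219, 1980.

[7] A. B. Hempel, P. J. Goulart, and J. Lygeros, "Inverse parametric optimization with an application to hybrid system control," *IEEE Transactions on Automatic Control*, vol. 60, pp. 1064–1069, 2015.

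[8] M. Boldrin and L. Montrucchio, "On the indeterminacy of capital accumulation paths," *Journal of Economic Theory*, vol. 40, pp. 26–39, 1986.

[9] K. Nishimura and M. Yano, "Chaotic solutions in dynamic linear programming," *Chaos, Solitons & Fractals*, vol. 7, pp. 1941–1953, 1996.

[10] J. Löfberg, "The global asymptotic stability problem for linear MPC is undecidable," arXiv:2609.09930, 2026.

[11] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, "On the complexity of value iteration," in *Proc. ICALP*, 2019; arXiv:1807.04920.

[12] A. Kripfganz and R. Schulze, "Piecewise affine functions as a difference of two convex functions," *Optimization*, vol. 18, pp. 23–29, 1987.

[13] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *Journal of Computer and System Sciences*, vol. 50, pp. 132–150, 1995.

[14] M. Telgarsky, "Benefits of depth in neural networks," in *Proc. COLT*, 2016.

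[15] M. Schmitt, C. Ramesh, and J. Lygeros, "Sufficient optimality conditions for distributed, non-predictive ramp metering in the monotonic cell transmission model," arXiv:1611.06766, 2016.
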